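\documentclass[letterpaper, 10 pt, onecolumn]{ieeeconf}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\title{\LARGE\bf A Conservation Law for Vehicle-to-Vehicle Hazard Warnings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hazard warnings sent by Vehicle-to-Vehicle (V2V) communication can raise the equilibrium probability of an accident, because drivers who see no warning take more risks.
We ask whether better engineering can remove this effect: is any warning system safer than some other one under all road conditions?
We study the model of Gould and Brown with arbitrary messages, where road conditions translate the hazard curve, are known to drivers, and do not alter the warning system.
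For identical Bayesian drivers the answer is no, because of an exact conservation law.
When one system replaces another, the change in an explicit increasing index of accident probability integrates to zero over all conditions.
Moreover, one system is Blackwell more informative than another exactly when it causes a mean-preserving spread of this index across conditions.
If an accident costs at least twice as much as needless caution, every informative system increases the integrated accident probability relative to no warnings, and the factor two is sharp.
For heterogeneous or noisy drivers whose response to beliefs is monotone and regular at the endpoints, a conservation law holds exactly when a Mellin transform associated with that response has a zero in $[0,1]$.
\end{abstract}

\section{Introduction}
A safety technology changes the behavior of the people it protects.
Drivers may spend part of any gain in safety on faster or less attentive driving~\cite{peltzman}, and the theory of risk homeostasis proposes that they tend to spend all of it~\cite{wilde}.
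Information is subject to similar effects: news of an additional route can hurt the drivers who receive it~\cite{acemoglu}, and a sender who cares about a receiver's action often does best by disclosing only part of what she knows~\cite{kg}.

Gould and Brown~\cite{gb22,gb23} brought these ideas to vehicle-to-vehicle (V2V) hazard warnings.
In their model, reckless driving causes accidents, accidents cause warnings, and warnings affect recklessness.
They show that on a given road the safest display rate is either $0$ or $1$, and that on some roads it is $0$.
Their later work treats other models of driver rationality~\cite{gbrat} and worst-case design when the danger level of the road is uncertain~\cite{gbunc}.
Most recently, Liu, Brown, and Paarporn~\cite{liu} revised the equation that determines accident probability.
They showed that wider adoption can increase accidents, and that tuning the display rate to the road prevents this.

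These adverse examples concern a particular technology, a single warning light, on suitably chosen roads.
A deployed system has many more design choices, and it travels with the car through good and bad conditions.
It is therefore natural to ask which changes to a warning system improve safety under \emph{all} conditions.
Candidates include better sensors, fewer false alarms, graded alerts, and wider adoption.

We show that there are no such changes.
We allow any message distribution that is held fixed as conditions vary, and we model conditions as a translation of the hazard curve that drivers observe.
For the identical Bayesian drivers of~\cite{gb23}, Theorem~\ref{thm:main} gives an explicit risk index whose change, between any two systems, integrates to zero over all conditions.
The same theorem identifies better information with a mean-preserving spread of this index.
Theorem~\ref{thm:total} then shows that every informative system increases the integrated accident probability if and only if the accident cost is at least twice the cost of needless caution.
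Finally, Theorem~\ref{thm:general} determines exactly which monotone, regular driver populations obey a conservation law.
Under the revised equation of~\cite{liu}, we prove the impossibility of a uniform improvement for broadcast systems with a common adoption level.

The conservation law resembles the waterbed effect of feedback control~\cite{bode}, with road conditions in the role of frequency.
It differs from the classical fact that better information spreads posterior beliefs around a \emph{fixed} prior~\cite{blackwell}, and from the resulting rotation of demand curves~\cite{jm}: here the prior is an equilibrium outcome, and it is the prior that is spread.
Our methods have relatives in the comparison of experiments.
The weights we use also appear when Hellinger integrals are written as averages of Bayes risks~\cite{lv,torgersen}, and Mu et al.~\cite{mpst} describe the Blackwell order by an exponential smoothing of the log-likelihood ratio, which is close in spirit to Lemma~\ref{lem:key}.
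To our knowledge, the conservation law and the characterization of when it holds are new.

\section{Model and Performance Metrics}

\subsection{Game Setup}
There is a unit mass of drivers, each of whom is either careful or reckless.
As in~\cite{gb23}, a reckless driver pays $r>1$ if an accident is present, a careful driver pays $1$ if none is present, and all other costs are zero.
A driver who assigns probability $\mu$ to an accident therefore prefers to be reckless when $\mu<\theta$ and careful when $\mu>\theta$, where
\[
\theta:=\frac{1}{1+r}.
\]

A \emph{warning system} $\sigma=(t,f)$ is a pair of probability densities with respect to a $\sigma$-finite measure $dm$ on a standard Borel space of messages.
The message seen by a randomly chosen driver has density $t$ if there is an accident and $f$ otherwise.
We discard messages with $t=f=0$.
If the accident probability is $q$, the message density and the posterior belief are
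\[
\pi_q:=qt+(1-q)f,\qquad \mu_q:=qt/\pi_q .
\]
We write $\delta_\sigma:=\int(t-f)^+dm$ for the total variation distance, and call $\sigma$ \emph{informative} if $\delta_\sigma>0$.
The subscript $0$ denotes \emph{silence} ($t=f$), and the subscript $*$ denotes perfect information ($tf=0$).

A message includes the driver's knowledge of her own equipment, so partial adoption is covered.
In~\cite{gb23}, a fraction $y$ of cars is equipped, the true and false positive rates are $T$ and $F<T$ (both depending on $y$), and warnings are displayed with probability $\beta$.
This is the following system, for which $\delta_\sigma=y\beta(T-F)$:
\begin{center}
\begin{tabular}{c|ccc}
 & unequipped & warning & no warning\\ \hline
$t$ & $1-y$ & $y\beta T$ & $y(1-\beta T)$\\
$f$ & $1-y$ & $y\beta F$ & $y(1-\beta F)$
\end{tabular}
\end{center}

When the expected mass of reckless drivers is $d$, an accident occurs with probability $p(\lambda+d)$.
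The \emph{road condition} $\lambda\in\mathbb{R}$ measures background hazard, such as ice or poor visibility, in units of reckless drivers.
Drivers know $\lambda$, and the densities $t$ and $f$ do not depend on it.
We assume that $p$ is an increasing bijection from a possibly unbounded interval $(a,b)$ onto $(0,1)$, with inverse $\psi$, and that $p=0$ to the left of this interval and $p=1$ to the right.
Every hazard curve allowed in~\cite{gb23} is the restriction to $[0,1]$ of such a $p$, so that model is the case $\lambda=0$.

\subsection{Signaling Equilibrium}
We describe behavior by a \emph{response curve} $\rho:[0,1]\to[0,1]$, the fraction of drivers who are reckless when their belief is $\mu$.
We assume that $\rho$ is nonincreasing, left-continuous, and continuous at $0$.
Let $\rho^-(\mu)$ be its right limit at $\mu$, with $\rho^-(1):=\rho(1)$.
A jump of $\rho$ represents indifferent drivers, who may split in any proportion.
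The identical Bayesian drivers described above have
\begin{equation}
\rho(\mu)=\mathbf{1}\{\mu\le\theta\}. \label{eq:base}
\end{equation}
\emph{We assume \eqref{eq:base} throughout, except in Proposition~\ref{prop:eq}, Lemma~\ref{lem:transfer}, and Section~\ref{sec:general}.}

A \emph{signaling equilibrium} consists of an accident probability $P\in[0,1]$ and a measurable reckless fraction $x(m)\in[0,1]$ such that $\rho^-(\mu_P)\le x\le\rho(\mu_P)$ wherever $\pi_P>0$, and
\begin{equation}
P=p\Big(\lambda+\int x\,\pi_P\,dm\Big). \label{eq:cons}
\end{equation}
For the three-message system above, this is the equilibrium concept of~\cite{gb23}.
Appendix~\ref{apx:liu} treats the alternative to \eqref{eq:cons} proposed in~\cite{liu}.

The largest and smallest reckless masses compatible with accident probability $q$ are
\[
D_\sigma(q):=\int\rho(\mu_q)\pi_q\,dm,\qquad D^-_\sigma(q):=\int\rho^-(\mu_q)\pi_q\,dm .
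\]
Both lie between $\rho(1)$ and $\rho(0)$.
Thus, outside the interval $\Lambda:=(a-\rho(0),\,b-\rho(1))$, an accident is either impossible or certain regardless of the system.
We consider only $\lambda\in\Lambda$.

\begin{proposition}
\label{prop:eq}
For any response curve, system $\sigma$, and $\lambda\in\Lambda$, a signaling equilibrium exists, and all equilibria have the same accident probability $P_\sigma(\lambda)\in(0,1)$.
The function $P_\sigma$ is continuous, and for $q\in(0,1)$,
\begin{equation}
P_\sigma(\lambda)\ge q\iff\lambda\ge\psi(q)-D_\sigma(q),\qquad
P_\sigma(\lambda)\le q\iff\lambda\le\psi(q)-D^-_\sigma(q). \label{eq:inverse}
\end{equation}
Furthermore, $D_\sigma$ is nonincreasing and left-continuous, with right limits $D^-_\sigma$.
\end{proposition}
The proof is in Appendix~\ref{apx:eq}.

\subsection{Research Objectives}
We say that a system $\tau$ is \emph{uniformly safer} than $\sigma$ if $P_\tau(\lambda)\le P_\sigma(\lambda)$ for all $\lambda\in\Lambda$, with strict inequality somewhere.
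Our main objective is to decide when such a pair exists.

We also wish to relate safety to informativeness.
The expected cost of a driver who responds optimally at accident probability $q$ is
\[
V_\sigma(q):=\int\min\{rqt,(1-q)f\}\,dm,
\]
so the equilibrium social cost is $S_\sigma(\lambda):=V_\sigma(P_\sigma(\lambda))$.
We write $\tau\succeq\sigma$, and call $\tau$ \emph{Blackwell more informative}, if the message of $\sigma$ can be simulated from that of $\tau$ without knowing whether there is an accident.
Two systems are \emph{equivalent} if each can simulate the other.
Blackwell's theorem for two states~\cite{blackwell,torgersen} says that $\tau\succeq\sigma$ if and only if $\int\min\{\alpha t,f\}\,dm$ is no larger for $\tau$ than for $\sigma$, for every $\alpha>0$.
In our notation,
\begin{equation}
\tau\succeq\sigma\iff V_\tau(q)\le V_\sigma(q)\text{ for all }q\in(0,1). \label{eq:blackwell}
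\end{equation}

\section{Our Contributions}

\subsection{Conservation of Risk}
Define the \emph{risk index} of an accident probability $q\in(0,1)$ by
\begin{equation}
W(q):=(q-\theta)\,\omega(q),\qquad \omega(q):=q^{\theta-1}(1-q)^{-\theta}.
\end{equation}
Differentiation gives $W'(q)=\theta(1-\theta)q^{\theta-2}(1-q)^{-\theta-1}$, and $W$ is an increasing bijection from $(0,1)$ onto $\mathbb{R}$.
The index depends on the accident cost alone, and not on the hazard curve.

\begin{theorem}
\label{thm:main}
For identical Bayesian drivers and any hazard curve $p$, the following hold.
\begin{itemize}
\item[(a)] For any two systems $\sigma$ and $\tau$, the function $W(P_\tau)-W(P_\sigma)$ is integrable on $\Lambda$, and
\begin{equation}
\int_\Lambda\big[W(P_\tau(\lambda))-W(P_\sigma(\lambda))\big]\,d\lambda=0. \label{eq:law}
\end{equation}
\item[(b)] We have $\tau\succeq\sigma$ if and only if, for every convex Lipschitz function $\phi:\mathbb{R}\to\mathbb{R}$,
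\begin{equation}
\int_\Lambda\big[\phi(W(P_\tau(\lambda)))-\phi(W(P_\sigma(\lambda)))\big]\,d\lambda\ge0. \label{eq:spread}
\end{equation}
\item[(c)] If $U\in C^1(0,1)$ satisfies $\int_\Lambda[U(P_\sigma)-U(P_0)]\,d\lambda=0$ for every two-message system $\sigma$ with $t,f>0$, then $U$ is an affine function of $W$.
\end{itemize}
\end{theorem}

By part (a), a warning system only moves risk from some conditions to others.
By part (b), better information distributes this risk less evenly, and the informativeness of a system can be read from accident probabilities alone.
Part (c) shows that no other smooth index is conserved.
Two consequences follow.

\begin{corollary}
\label{cor:none}
No warning system is uniformly safer than another.
Equivalent systems have the same accident probability under all conditions.
Of two inequivalent systems, each is strictly safer than the other on a nonempty open interval of conditions.
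\end{corollary}

In particular, no rule $\beta(y)$ fixed in advance can make accident probability nonincreasing in adoption under all conditions, unless it makes adoption irrelevant.
When the comparison is with silence, we can also say where the risk goes and how much of it moves.

\begin{corollary}
\label{cor:silence}
Let $\lambda_\sigma:=\psi(\theta)-D_\sigma(\theta)$.
Then $P_\sigma\le P_0\le\theta$ for $\lambda<\lambda_\sigma$, and $P_\sigma\ge P_0\ge\theta$ for $\lambda\ge\lambda_\sigma$.
Furthermore,
\[
\int_{\lambda<\lambda_\sigma}[W(P_0)-W(P_\sigma)]\,d\lambda
=\int_{\lambda\ge\lambda_\sigma}[W(P_\sigma)-W(P_0)]\,d\lambda
=\theta^\theta(1-\theta)^{1-\theta}\,\delta_\sigma .
\]
\end{corollary}

For the system of~\cite{gb23}, both the benefit in good conditions and the harm in bad conditions are thus exactly proportional to $y\beta(T-F)$.
An administrator who observes $\lambda$ can avoid the harm by switching the system off when $\lambda\ge\lambda_\sigma$.
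Corollary~\ref{cor:none} shows that some such dependence on conditions is necessary.

These results are proved in Section~\ref{sec:proofs}.
They rest on two lemmas, which we state here.
The first removes the fixed-point equation from the problem.
The second shows that the frequency of reckless driving determines the drivers' expected cost.

\begin{lemma}
\label{lem:transfer}
For any response curve, let $U$ be locally Lipschitz on $(0,1)$ with $\int_0^1|U'|\,|D_\tau-D_\sigma|\,dq<\infty$.
Then $U(P_\tau)-U(P_\sigma)$ is integrable on $\Lambda$, and
\[
\int_\Lambda[U(P_\tau)-U(P_\sigma)]\,d\lambda=\int_0^1U'(q)\,[D_\tau(q)-D_\sigma(q)]\,dq .
\]
\end{lemma}

\begin{lemma}
\label{lem:key}
For any system $\sigma$ and any $q\in(0,1)$,
\[
\int_q^1W'(u)D_\sigma(u)\,du=\theta\,\omega(q)\,\big[1-q-V_\sigma(q)\big].
\]
\end{lemma}

We close this subsection with some notation.
Each message has a \emph{cutoff} $c:=f/(f+rt)$, and $\mu_q\le\theta$ if and only if $q\le c$.
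Hence $D_\sigma(q)=\int\mathbf{1}\{q\le c\}\pi_q\,dm$, while $D_0(q)=\int\mathbf{1}\{q\le\theta\}\pi_q\,dm$.
Direct calculation gives
\begin{equation}
\theta-c=\frac{\theta(1-\theta)(t-f)}{\theta f+(1-\theta)t},
\qquad
\pi_q=(f-t)\Big[\frac{(1-\theta)c}{c-\theta}-q\Big]\quad\text{if }t\ne f. \label{eq:cutoff}
\end{equation}
Suppose that $U'$ is bounded between $\theta$ and the cutoffs.
Messages with $t=f$ have $c=\theta$ and contribute nothing to $D_\sigma-D_0$.
Lemma~\ref{lem:transfer} and Fubini's theorem therefore give
\begin{equation}
\int_\Lambda[U(P_\sigma)-U(P_0)]\,d\lambda=\int_{t\neq f}(f-t)\,G_U(c)\,dm,
\qquad
G_U(c):=\int_\theta^c\Big[\frac{(1-\theta)c}{c-\theta}-q\Big]U'(q)\,dq. \label{eq:G}
\end{equation}

\subsection{Information Design for Total Accident Probability and Social Cost}
An administrator may care about accident probability itself, rather than the index $W$.
Giving equal weight to all conditions, the net effect of a system is
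\[
\Delta(\sigma):=\int_\Lambda[P_\sigma(\lambda)-P_0(\lambda)]\,d\lambda .
\]
When $\Lambda$ is bounded, minimizing $\Delta$ is the problem of an administrator with a uniform prior on $\Lambda$.
If accidents are costly enough, this administrator should provide no information at all.

\begin{theorem}
\label{thm:total}
For identical Bayesian drivers with $r\ge2$, every system satisfies
\[
\Delta(\sigma)\ge\frac{r(r-1)}{(1+r)^3}\,\delta_\sigma^2 .
\]
If $1<r<2$, there is a two-message system with $\Delta(\sigma)<0$.
\end{theorem}

\begin{proof}
For $U(q)=q$, we have
\[
G_U(c)=(1-\theta)c-\tfrac12(c^2-\theta^2)=\theta(1-\theta)-\tfrac12(\theta-c)(2-3\theta-c).
\]
Since $\int(f-t)\,dm=0$, equations \eqref{eq:G} and \eqref{eq:cutoff} give
\begin{equation}
\Delta(\sigma)=\frac12\int(t-f)(\theta-c)(2-3\theta-c)\,dm
=\frac{\theta(1-\theta)}{2}\int\frac{(t-f)^2\,(2-3\theta-c)}{\theta f+(1-\theta)t}\,dm. \label{eq:Delta}
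\end{equation}
Suppose $r\ge2$.
Then $\theta\le1/3$ and $c\le1$, so the last integrand is nonnegative.
On the set $\{t>f\}$ we have $c<\theta$, and so $2-3\theta-c\ge2(1-2\theta)$.
Since $\theta f+(1-\theta)t$ is a probability density, the Cauchy--Schwarz inequality on this set gives $\Delta(\sigma)\ge\theta(1-\theta)(1-2\theta)\delta_\sigma^2$.
This is the stated bound.

Now suppose $1<r<2$, so that $\theta>1/3$.
Take two messages, with $(t,f)=(1,1-\varepsilon)$ and $(t,f)=(0,\varepsilon)$.
In \eqref{eq:Delta}, the first contributes $O(\varepsilon^2)$.
The second has $c=1$ and contributes $\varepsilon(1-\theta)(1-3\theta)/2$.
Thus $\Delta(\sigma)<0$ for small $\varepsilon>0$.
\end{proof}

\begin{example}
Let $p(z)=z$ on $(0,1)$, so that $\Lambda=(-1,1)$.
Silence gives $P_0=\min\{\lambda+1,\max\{\theta,\lambda\}\}$, and perfect information gives $P_*=(1+\lambda)/2$.
The two curves cross at $\lambda=2\theta-1$.
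For $r=3$, perfect information raises the average accident probability over $\Lambda$ from $3/8$ to $1/2$.
\end{example}

Drivers rank silence in the opposite way.

\begin{proposition}
\label{prop:cost}
For every system $\sigma$ and every $\lambda\in\Lambda$, we have $S_\sigma(\lambda)\le S_0(\lambda)$.
\end{proposition}

\begin{proof}
The function $V_0(q)=\min\{rq,1-q\}$ increases up to $\theta$ and decreases afterward, and $V_\sigma\le V_0$.
By Corollary~\ref{cor:silence}, $P_0$ lies between $P_\sigma$ and $\theta$.
Hence $V_\sigma(P_\sigma)\le V_0(P_\sigma)\le V_0(P_0)$.
\end{proof}

Thus, for $r\ge2$, the conflict between the two objectives observed in~\cite{gb23} takes an extreme form.
Among all systems, silence minimizes total accident probability and maximizes social cost under every condition.%
\footnote{Proposition~\ref{prop:cost} disagrees with one numerical example in the arXiv version of~\cite{gb23}.
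For $p(d)=0.03d$, $T=0.38$, $F=0.2$, $y=0.4$, and $r=20$, social cost is reported to rise from $0.6$ at $\beta=0$ to $0.6257$ at $\beta=1$.
However, equilibrium cost cannot exceed $rp(1)=0.6$, and we obtain approximately $0.545$.
The examples there that compare two positive display rates are not affected by the proposition.}

\subsection{Conservation for General Driver Populations}
\label{sec:general}
One might suspect that conservation depends on every driver having the same threshold.
We now allow a general response curve and determine exactly when it survives.

Let $\ell(\mu):=(1-\mu)\rho(0)+\mu\rho(1)$ and $\chi:=\rho-\ell$.
We call $\rho$ \emph{regular} if, for some constants $\chi_0$ and $\chi_1$,
\[
\chi(\mu)=\chi_0\mu+O(\mu^2)\ \text{ as }\mu\to0,\qquad
\chi(\mu)=\chi_1(1-\mu)+O((1-\mu)^2)\ \text{ as }\mu\to1 .
\]
This holds whenever $\rho$ is $C^2$ near both endpoints.
For $s\in[0,1]$, define
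\[
w_s(\mu):=\mu^{s-2}(1-\mu)^{-s-1},\qquad K(s):=\int_0^1\chi(\mu)\,w_s(\mu)\,d\mu .
\]
The integral converges absolutely for $0<s<1$.
At an endpoint $s=i\in\{0,1\}$, it converges absolutely if $\chi_i=0$, and is otherwise infinite with the sign of $\chi_i$.
By dominated convergence in the first case and Fatou's lemma in the second, $K$ is a continuous map from $[0,1]$ to $[-\infty,\infty]$.

\begin{theorem}
\label{thm:general}
For any regular response curve and any hazard curve, the following are equivalent:
\begin{itemize}
\item[(i)] $K(s)=0$ for some $s\in[0,1]$.
\item[(ii)] There is a strictly increasing $U\in C^1(0,1)$ with $\int_\Lambda[U(P_\tau)-U(P_\sigma)]\,d\lambda=0$ for all systems $\sigma,\tau$.
\item[(iii)] No warning system is uniformly safer than another.
\end{itemize}
If (i) holds, one may take $U'=w_s$.
If it fails, $K$ has constant sign, and there is a system $\sigma$ for which $P_\sigma(\lambda)-P_*(\lambda)$ has that sign strictly for every $\lambda\in\Lambda$.
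\end{theorem}

Condition (i) holds whenever $\chi_0\chi_1<0$.
For instance, let accident costs have any distribution on a compact subset of $(0,\infty)$, independent of the messages.
Then $\rho=1$ near $0$ and $\rho=0$ near $1$, so $\chi_0=1$ and $\chi_1=-1$.
Logit drivers, with $\rho(\mu)=1/(1+e^{\eta(\mu-\theta)})$, also qualify for all large $\eta$, since $(\chi_0,\chi_1)\to(1,-1)$.
For \eqref{eq:base}, one finds $K(s)=r^{-s}/s-r^{1-s}/(1-s)$, whose only zero is $s=\theta$.
This explains the exponents in $W$.
By contrast, (i) fails for $\rho(\mu)=(1-\mu)^2$.

\subsubsection*{Proof of Theorem~\ref{thm:general}}
We work with the odds $v=q/(1-q)$, for which $(1-q)w_s(q)\,dq=v^{s-2}dv$.
Let $k(v):=(1+v)\chi(v/(1+v))$.
This function is bounded, and $K$ is its Mellin transform:
\begin{equation}
K(s)=\int_0^\infty k(v)v^{s-2}dv,\qquad
k(v)=\begin{cases}\chi_0v+O(v^2)&\text{as }v\to0,\\ \chi_1+O(1/v)&\text{as }v\to\infty.\end{cases} \label{eq:k}
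\end{equation}
Since $\int\ell(\mu_q)\pi_q\,dm=\ell(q)$ and $\chi(0)=\chi(1)=0$, we have
\begin{equation}
D_\sigma(q)-\ell(q)=\int\chi(\mu_q)\pi_q\,dm=(1-q)\int_{tf>0}f\,k(vt/f)\,dm. \label{eq:conv}
\end{equation}

Suppose (i) holds.
Multiply \eqref{eq:conv} by $w_s$, integrate, and rescale $v$ separately for each message:
\[
\int_0^1w_s\,(D_\sigma-\ell)\,dq=K(s)\int_{tf>0}t^{1-s}f^s\,dm=0 .
\]
The same calculation with $|k|$ proves absolute convergence, because the integral defining $K(s)$ converges absolutely and $\int_{tf>0} t^{1-s}f^s\,dm\le1$.
Subtracting the identities for two systems and applying Lemma~\ref{lem:transfer} gives (ii) with $U'=w_s$.
Next, (ii) implies (iii) because $P_\sigma$ and $P_\tau$ are continuous.

Now suppose (i) fails.
By continuity, $K$ has constant sign; assume first that $K>0$.
We construct a system so diffuse that, at every prior, \eqref{eq:conv} is governed by a single value of $K$.
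For an integer $N\ge2$, let $\gamma_N:=\frac12+\frac1N$ and
\[
g_N(m):=\exp\big(-\gamma_N\sqrt{m^2+N^2}\big),\qquad
t(m):=C_Ne^{m/2}g_N(m),\qquad f(m):=C_Ne^{-m/2}g_N(m),\qquad m\in\mathbb{R}.
\]
Since $g_N$ is even and $\gamma_N>1/2$, a single constant $C_N$ makes both $t$ and $f$ probability densities.
Put $h(u):=e^{-u/2}k(e^u)$ and $z:=\log v$.
The substitution $u=z+m$ shows that \eqref{eq:conv} has the sign of
\[
I_N(z):=\int_{\mathbb{R}}h(u)\,\frac{g_N(u-z)}{g_N(z)}\,du .
\]
We claim that for some $N$, $I_N(z)>0$ for all $z$.

If not, choose $z_N$ with $I_N(z_N)\le0$ for every $N$.
Along a subsequence, $\zeta_N:=\gamma_Nz_N/\sqrt{z_N^2+N^2}$ converges to some $\zeta\in[-\frac12,\frac12]$.
Since $|(\log g_N)'|\le1$ and $|(\log g_N)''|\le1/N$, Taylor's theorem gives
\[
\frac{g_N(u-z_N)}{g_N(z_N)}\le e^{|u|},\qquad
\Big|\log\frac{g_N(u-z_N)}{g_N(z_N)}-\zeta_Nu\Big|\le\frac{u^2}{2N}.
\]
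Because $K(0)$ and $K(1)$ are positive, $\chi_0,\chi_1\ge0$.
By \eqref{eq:k}, the negative part of $h$ is therefore $O(e^{-3|u|/2})$.
The integrands defining $I_N(z_N)$ thus have a common integrable lower bound, and Fatou's lemma gives
\[
0\ge\liminf I_N(z_N)\ge\int_{\mathbb{R}}h(u)e^{\zeta u}du=K(\tfrac12+\zeta)>0 .
\]
This contradiction proves the claim.

The resulting system has $D_\sigma>\ell$ on $(0,1)$.
It also has $D^-_\sigma=D_\sigma$, because its posterior has no atoms and $\rho$ has countably many jumps.
Perfect information has $D_*=D^-_*=\ell$.
Hence, for $q=P_*(\lambda)$,
\[
\lambda=\psi(q)-\ell(q)>\psi(q)-D^-_\sigma(q),
\]
and \eqref{eq:inverse} gives $P_\sigma(\lambda)>P_*(\lambda)$.
If instead $K<0$, the same argument applied to $-h$ gives $D_\sigma<\ell$, and then \eqref{eq:inverse} gives $P_\sigma<P_*$ on $\Lambda$.
In either case (iii) fails.
\hfill\QED

Better information continues to spread risk when the response curve is S-shaped, as the logit curve is.

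\begin{proposition}
Let $\rho\in C^2[0,1]$ be concave on $[0,\bar\mu]$ and convex on $[\bar\mu,1]$.
Suppose $K(s)=0$ for some $s\in(0,1)$, and let $U'=w_s$.
If $\tau\succeq\sigma$, then \eqref{eq:spread} holds with $U$ in place of $W$.
\end{proposition}

\begin{proof}
We have $k''(v)=(1+v)^{-3}\rho''(v/(1+v))$, and $k'(v)=O(v^{-2})$ as $v\to\infty$.
Two integrations by parts give $\int_0^\infty v^sk''(v)\,dv=s(s-1)K(s)=0$.
Since $k''$ is first nonpositive and then nonnegative, $\int_z^\infty v^sk''(v)\,dv\ge0$ for every $z>0$.
Therefore the bounded continuous function $\Psi(z):=\int_1^\infty u^{s-2}k(zu)\,du$ is convex, because
\[
\Psi''(z)=z^{-s-1}\int_z^\infty v^sk''(v)\,dv\ge0 .
\]
By \eqref{eq:conv} and $\Psi(0)=0$, with $v=q/(1-q)$,
\[
\int_q^1w_s(u)\,[D_\sigma(u)-\ell(u)]\,du=v^{s-1}\int_{f>0}f\,\Psi(vt/f)\,dm .
\]
The last integrand, extended by zero at $f=0$, is convex and positively homogeneous in $(t,f)$.
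By Jensen's inequality, its integral is at least as large for $\tau$ as for $\sigma$.
Lemma~\ref{lem:transfer} now gives \eqref{eq:spread}, with $U$ in place of $W$, for $\phi(z)=(z-U(q))^+$.
Since $U$ maps $(0,1)$ onto $\mathbb{R}$ and is conserved, the general case follows from the representation \eqref{eq:convex} below.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Its Corollaries}
\label{sec:proofs}

\subsubsection*{Proof of Lemma~\ref{lem:transfer}}
For each $\lambda\in\Lambda$,
\[
U(P_\tau(\lambda))-U(P_\sigma(\lambda))=\int_0^1U'(q)\big[\mathbf{1}\{P_\tau(\lambda)\ge q\}-\mathbf{1}\{P_\sigma(\lambda)\ge q\}\big]dq .
\]
Fix $q$ and regard the bracket as a function of $\lambda$.
By \eqref{eq:inverse}, it is the signed indicator of the interval between $\psi(q)-D_\tau(q)$ and $\psi(q)-D_\sigma(q)$, both of which lie in $\Lambda$.
Its integral is $D_\tau(q)-D_\sigma(q)$, and the integral of its absolute value is $|D_\tau(q)-D_\sigma(q)|$.
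Fubini's theorem completes the proof.
\hfill\QED

\subsubsection*{Proof of Lemma~\ref{lem:key}}
Fix a message with cutoff $c$.
With $v=u/(1-u)$, define
\[
A(u):=\theta\,\omega(u)\,[rut-(1-u)f]=(1-\theta)\,t\,v^\theta-\theta f\,v^{\theta-1}.
\]
Since $dv/du=(1-u)^{-2}$,
\[
A'(u)=\theta(1-\theta)\,\frac{v^{\theta-2}(vt+f)}{(1-u)^2}=W'(u)\,\pi_u .
\]
This antiderivative vanishes exactly where the driver is indifferent.
Indeed, $A(c)=0$ if $0<c<1$, while if $c=1$, then $t=0$ and $A(u)\to0$ as $u\to1$.
Also, $A(q)<0$ if and only if $q<c$.
Therefore, in all cases,
\[
\int_q^1W'(u)\,\pi_u\,\mathbf{1}\{u\le c\}\,du=(-A(q))^+
=\theta\,\omega(q)\big[(1-q)f-\min\{rqt,(1-q)f\}\big].
\]
All terms are nonnegative, so we may integrate over messages to obtain the lemma.
\hfill\QED

\subsubsection*{Proof of Theorem~\ref{thm:main}}
Subtracting two instances of Lemma~\ref{lem:key} gives
\begin{equation}
\int_q^1W'\,(D_\tau-D_\sigma)\,du=\theta\,\omega(q)\,[V_\sigma(q)-V_\tau(q)]. \label{eq:tail}
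\end{equation}
Both costs lie in $[0,rq]$, so the right side is $O(q^\theta)$ and tends to zero as $q\to0$.

(a) For any system, $D_\tau-D_0$ is nonpositive on $(0,\theta]$ and nonnegative on $(\theta,1)$.
Equation~\eqref{eq:tail} for the pair $\tau,0$ and monotone convergence thus show that $W'(D_\tau-D_0)$ is absolutely integrable on $(0,1)$.
By the triangle inequality, so is $W'(D_\tau-D_\sigma)$ for any pair.
Letting $q\to0$ in \eqref{eq:tail}, we obtain
\begin{equation}
\int_0^1W'\,(D_\tau-D_\sigma)\,du=0. \label{eq:zero}
\end{equation}
Lemma~\ref{lem:transfer} with $U=W$ now gives \eqref{eq:law}.

(b) Apply Lemma~\ref{lem:transfer} with $U=(W-W(q))^+$.
By \eqref{eq:tail},
\begin{equation}
\int_\Lambda\Big[\big(W(P_\tau)-W(q)\big)^+-\big(W(P_\sigma)-W(q)\big)^+\Big]d\lambda=\theta\,\omega(q)\,[V_\sigma(q)-V_\tau(q)]. \label{eq:stoploss}
\end{equation}
If \eqref{eq:spread} holds for all $\phi$, the left side is nonnegative for all $q$, and $\tau\succeq\sigma$ by \eqref{eq:blackwell}.
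For the converse, any convex Lipschitz $\phi$ satisfies
\begin{equation}
\phi(z)-\phi(z')=\alpha(z-z')+\int_{\mathbb{R}}\big[(z-u)^+-(z'-u)^+\big]\,\nu(du), \label{eq:convex}
\end{equation}
where $\alpha$ is its slope at $-\infty$ and $\nu=\phi''$ is a finite nonnegative measure.
Substitute $z=W(P_\tau)$ and $z'=W(P_\sigma)$, and integrate over $\Lambda$.
Fubini's theorem applies because the bracket is bounded by the integrable function $|z-z'|$.
The first term integrates to zero by (a).
If $\tau\succeq\sigma$, the integral of the second is nonnegative by \eqref{eq:stoploss}, since $W$ maps onto $\mathbb{R}$.

(c) By (a), we may subtract an affine function of $W$ from $U$ and assume that $U(\theta)=U'(\theta)=0$.
Any two cutoffs with $0<c_1<\theta<c_2<1$ belong to a two-message system with $t,f>0$.
Indeed, the likelihood ratios $L_i:=(1-c_i)/(rc_i)$ satisfy $L_1>1>L_2>0$, and we may take
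\[
f_1=\frac{1-L_2}{L_1-L_2},\qquad f_2=1-f_1,\qquad t_i=L_if_i .
\]
For this system, \eqref{eq:G} reads $0=\delta_\sigma[G_U(c_2)-G_U(c_1)]$.
Thus $G_U$ is constant on $(0,1)\setminus\{\theta\}$.
The constant is zero, because $G_U(c)\to\theta(1-\theta)U'(\theta)=0$ as $c\to\theta$.
Let $Y(c):=\int_\theta^cU(q)\,dq$.
Integration by parts gives
\[
0=(c-\theta)\,G_U(c)=c(1-c)\,Y'(c)+(c-\theta)\,Y(c).
\]
This is a nonsingular linear differential equation on $(0,1)$, and $Y(\theta)=0$.
Hence $Y=0$, and so $U=0$.
\hfill\QED

\subsubsection*{Proof of Corollary~\ref{cor:none}}
If $\sigma$ and $\tau$ are equivalent, then $V_\sigma=V_\tau$.
By \eqref{eq:tail} and left-continuity, $D_\sigma=D_\tau$, and so $P_\sigma=P_\tau$.
Conversely, suppose that $P_\tau\le P_\sigma$ on $\Lambda$.
Then \eqref{eq:law} and continuity force $P_\tau=P_\sigma$.
By \eqref{eq:stoploss}, $V_\sigma=V_\tau$, so the systems are equivalent.
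For inequivalent systems, the continuous function $P_\tau-P_\sigma$ must therefore take both signs.
\hfill\QED

\subsubsection*{Proof of Corollary~\ref{cor:silence}}
We use \eqref{eq:inverse} repeatedly, noting that $\psi(\theta)-1\le\lambda_\sigma\le\psi(\theta)$.
If $\lambda<\lambda_\sigma$, then $P_0(\lambda)\le\theta$ and $q:=P_\sigma(\lambda)<\theta$.
Since $D_0(q)=1\ge D_\sigma(q)$, we get $P_0(\lambda)\ge q$.
If $\lambda\ge\lambda_\sigma$, then both probabilities are at least $\theta$.
If moreover $q:=P_0(\lambda)>\theta$, then $D_0(q)=0\le D_\sigma(q)$, and so $P_\sigma(\lambda)\ge q$.
This proves the orderings.

Now apply \eqref{eq:stoploss} at $q=\theta$, where $W(\theta)=0$.
The second integral in the corollary equals
\[
\theta\,\omega(\theta)\,[V_0(\theta)-V_\sigma(\theta)]=\theta\,\omega(\theta)(1-\theta)\,\delta_\sigma=\theta^\theta(1-\theta)^{1-\theta}\delta_\sigma .
\]
By \eqref{eq:law}, the first integral has the same value.
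\hfill\QED

\section{Conclusion}
We have shown that the adverse effect of V2V warnings found by Gould and Brown is one side of an exact balance.
With identical Bayesian drivers, a warning system that does not adapt to road conditions can only redistribute the risk index $W$, and better information distributes it less evenly.
The balance is taken over the full range of conditions, so a system may still help on every road in a restricted range.
Natural next questions are which conservation laws survive when hazards have several levels of severity, and how much of the harm can be avoided with a noisy measurement of road conditions.

\begin{appendix}
\subsection{Proof of Proposition~\ref{prop:eq}}
\label{apx:eq}
We drop the subscript $\sigma$.
Let $0<q<q'<1$.
For each message, either $\mu_{q'}>\mu_q$, or the two beliefs are both $0$ or both $1$.
In each case $\rho(\mu_{q'})\le\rho^-(\mu_q)$.
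Using $\int(t-f)\,dm=0$, we obtain
\[
D(q')\le\int\rho^-(\mu_q)\,\pi_{q'}\,dm
=D^-(q)+(q'-q)\int\big[\rho^-(\mu_q)-\rho^-(q)\big](t-f)\,dm\le D^-(q).
\]
The last inequality holds because $\mu_q-q$ has the sign of $t-f$ and $\rho^-$ is nonincreasing.
In particular, $D$ is nonincreasing.
By dominated convergence, $D$ is left-continuous, $D(q+)=D^-(q)$, $D(0+)=\rho(0)$, and $D(1-)=\rho(1)$.

Hence $\xi:=\psi-D$ is strictly increasing and left-continuous, and its limits at $0$ and $1$ are the endpoints of $\Lambda$.
The intervals $[\xi(q),\xi(q+)]$, for $q\in(0,1)$, therefore partition $\Lambda$.
The reckless masses compatible with $q$ fill the interval $[D^-(q),D(q)]$.
By \eqref{eq:cons}, $q$ is an equilibrium accident probability if and only if $\psi(q)-\lambda$ lies in this interval, that is, if and only if $\lambda\in[\xi(q),\xi(q+)]$.

It remains to exclude the endpoints.
If $P=0$, the reckless mass is $\rho(0)$, but $p(\lambda+\rho(0))>0$ on $\Lambda$.
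Similarly, $P=1$ is impossible because $p(\lambda+\rho(1))<1$.
This proves existence, uniqueness, and \eqref{eq:inverse}.
Finally, $P_\sigma$ is nondecreasing and maps $\Lambda$ onto $(0,1)$, so it is continuous.
\hfill\QED

\subsection{The Revised Consistency Equation}
\label{apx:liu}
Liu, Brown, and Paarporn~\cite{liu} argue that $p$ should be applied to the realized reckless mass before averaging.
Suppose that a fraction $y\in(0,1]$ of drivers all see the same broadcast message, drawn from a system $\sigma=(t,f)$, and that the others see nothing.
Let $x_{\rm n}$ and $x(m)$ be optimal reckless fractions for the unequipped and equipped drivers.
Their equation, written for general messages, is
\begin{equation}
P=\int p\big(\lambda+(1-y)x_{\rm n}+y\,x(m)\big)\,\pi_P(m)\,dm. \label{eq:liu}
\end{equation}
We do not claim the exact identity \eqref{eq:law} for this model.
However, its main consequence still holds at each adoption level.

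\begin{proposition}
Consider identical Bayesian drivers under \eqref{eq:liu}, with $y\in(0,1]$ fixed.
Equilibria exist for every system and condition.
If $\sigma$ and $\tau$ are inequivalent, there is a nonempty open interval of conditions on which every equilibrium of $\tau$ has a strictly lower accident probability than every equilibrium of $\sigma$.
The same holds with $\sigma$ and $\tau$ exchanged.
\end{proposition}

\begin{proof}
For each $P\in[0,1]$, the values of the right side of \eqref{eq:liu} form a closed interval, whose endpoints are obtained by breaking all ties toward care or toward recklessness.
By Fatou's lemma, the lower endpoint is lower semicontinuous in $P$ and the upper endpoint is upper semicontinuous.
Kakutani's theorem therefore gives an equilibrium.

Here $D_\sigma$ and $D_\tau$ describe an equipped driver.
Since the systems are inequivalent, \eqref{eq:tail} and \eqref{eq:zero} show that $D_\tau<D_\sigma$ on a set of positive measure.
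As $D_\sigma$ has countably many jumps, we can choose $q\in(0,1)\setminus\{\theta\}$ and $\bar d$ with $D_\tau(q)<\bar d<D^-_\sigma(q)$.
Let $n:=(1-y)\mathbf{1}\{q<\theta\}$ and
\[
Z_\lambda(d):=(1-d)\,p(\lambda+n)+d\,p(\lambda+n+y).
\]
By the intermediate value theorem, $Z_\lambda(\bar d)=q$ for some $\lambda$, which necessarily lies in $\Lambda$.
At this $\lambda$, we have $p(\lambda+n)<p(\lambda+n+y)$.
Otherwise both values would equal $q$, which $p$ takes only once.
Consequently, throughout a neighborhood of this $\lambda$,
\[
Z_\lambda(D_\tau(q))<q<Z_\lambda(D^-_\sigma(q)).
\]

Fix a condition in this neighborhood, and suppose that an equilibrium of $\tau$ has $P\ge q$.
Then $(1-y)x_{\rm n}\le n$, and the probability that $x(m)>0$ is at most $D_\tau(P)\le D_\tau(q)$.
Equation~\eqref{eq:liu} gives $P\le Z_\lambda(D_\tau(q))<q$, a contradiction.
Likewise, suppose that an equilibrium of $\sigma$ has $P\le q$.
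Then $(1-y)x_{\rm n}\ge n$, and the probability that $x(m)=1$ is at least $D^-_\sigma(P)\ge D^-_\sigma(q)$.
This gives $P\ge Z_\lambda(D^-_\sigma(q))>q$, again a contradiction.
Thus $q$ strictly separates the equilibria of the two systems.
The final statement follows by symmetry.
\end{proof}
\end{appendix}

\end{document}
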